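# Tight Limits on Newton-Type Preconditioning of Saddle Points with an Approximate Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonconvex Newton method of Paternain, Mokhtari and Ribeiro preconditions the gradient with the absolute value of the Hessian. Near a nondegenerate saddle, this gives an escape rate independent of the condition number. Its authors suggest approximating the preconditioner as quasi-Newton methods do. We determine how well this can be done in the following model. The saddle is a quadratic on $\mathbb R^n$ whose Hessian $H$ has condition number at most $\kappa$. A rule receives a matrix $B$ with $-\rho|H|\preceq B-H\preceq\rho|H|$, for a fixed $\rho\in(0,1)$. It evaluates $Q<n$ gradients adaptively and returns a positive definite preconditioner. The best preconditioned condition number that any randomized rule can guarantee with probability $3/4$ is, up to factors depending only on $\rho$,

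$$\min\Big\{\frac{n}{Q+1},\ 1+\log_2\kappa\Big\}^{\frac4\pi\arcsin\rho}.$$

For a convex quadratic the answer is a constant, with no gradient evaluations. We also prove that this expression, at $Q=0$, is the worst-case slowdown of the nonconvex Newton method with backtracking, when it starts below the level of the saddle and all Hessians and their approximations are within relative error $\rho$ of $H$.

## 1. Introduction

Newton's method tolerates crude Hessians on convex problems. If a matrix $B$ matches a positive definite Hessian to within ten percent in every direction, then preconditioning with $B$ removes the dependence on the condition number. This is the basis of sketched Newton methods [17] and of the analysis of Newton's method on functions with stable Hessians [12].

At a saddle the Hessian $H$ is indefinite, and a descent method needs a positive definite substitute. The nonconvex Newton (NCN) method [16] uses the absolute value $|H|$ with its small eigenvalues truncated. The inverse of this matrix is called the PT-inverse. The main result of [16] is that NCN leaves a nondegenerate saddle exponentially with base $3/2$, provided that the gradient has a large enough unstable component. The result requires exact Hessians. It also requires a neighborhood in which the Hessian changes by only a fraction of its smallest absolute eigenvalue. The paper closes by proposing cheaper approximations of the PT-inverse, modeled on quasi-Newton methods.

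We ask whether the condition-free rate survives under the accuracy that suffices for convex problems,

$$-\rho|H|\preceq B-H\preceq\rho|H|. \tag{1.1}$$

It does not, for any fixed $\rho>0$, and we find the exact order of the loss. For a saddle in $\mathbb R^n$ with condition number at most $\kappa$, and for $0\le Q<n$, put

$$\theta=\frac2\pi\arcsin\rho,\qquad N_Q=\min\Big\{\frac n{Q+1},\ 1+\log_2\kappa\Big\}. \tag{1.2}$$

For fixed $\rho\in(0,1)$ we prove the following.

**(i)** Take any randomized rule that builds a positive definite preconditioner from $B$ and $Q$ adaptive gradient evaluations. On some quadratic saddle it leaves a condition number $\Omega(N_Q^{2\theta})$ with probability at least $1/2$. An explicit rule achieves $O(N_Q^{2\theta})$ on every quadratic saddle with probability at least $3/4$; see Theorem 2.3.

The lower bound covers secant updates, sketches and modified factorizations. For large $\kappa$, a bounded condition number costs $\Omega(n)$ gradients, the same order as reading the whole Hessian. The second result concerns the iterates of NCN itself, with its backtracking line search.

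**(ii)** Suppose that all Hessians of the objective, and all the matrices used in their place, satisfy (1.1). Then the worst-case number of NCN iterations needed to go from depth $\varepsilon$ to depth $\delta\ge4\varepsilon$ below the saddle is $\Theta(N_0^{2\theta}\log(\delta/\varepsilon))$. The lower bound holds on a quadratic with one fixed $B$, and also on a smooth function with exact Hessians; see Theorem 2.4.

Thus the neighborhood in [16] cannot be enlarged to one defined by a fixed relative variation of the Hessian. On the other hand, the loss is mild. For $\rho=1/2$ it is of order at most $(1+\log_2\kappa)^{2/3}$, whereas gradient descent can lose a factor $\kappa$.

### 1.1. Related work

Absolute Hessian eigenvalues were used by Greenstadt [9] and popularized as saddle-free Newton in [4]. Scalable versions use low-rank approximation [15] or, most recently, Lanczos approximation of a regularized absolute value [18]. Nonconvex guarantees with inexact Hessians, such as [21], assume small absolute errors. The lower bound of [5] concerns gradient descent along a chain of saddles, while ours arises at a single saddle.

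Condition (1.1) is the relative perturbation model of Veselić and Slapničar [20]. Positive definite preconditioners for indefinite matrices are constructed in [6] and [19]. The latter paper calls a preconditioner an absolute value preconditioner if it is spectrally equivalent to $|H|$. Theorem 2.3 shows that one with uniform constants cannot in general be obtained from a good indefinite approximation. We know of no earlier lower bound over all such constructions.

The instability of the particular map $B\mapsto|B|$ is classical. It is not Lipschitz in operator norm uniformly in the dimension [13]. It also fails to preserve relative form bounds [10], a phenomenon related to McIntosh's counterexample to Kato's square root problem [14]. These facts suggested our example, but they leave open that another preconditioner does better.

We borrow several techniques:

- Wiener–Hopf factors of symbols with a jump [2], for the example;
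- rotation invariance against adaptive queries, as in [3];
- the link between quasidefinite and nonsymmetric positive definite matrices [7];
- resolvent estimates of Phragmén–Lindelöf type [8];
- randomized subspace iteration [11].

## 2. Nonconvex Newton Method with an Approximate Hessian

Throughout, $n\ge2$, $\kappa\ge1$, $\rho\in(0,1)$ and $\omega=\arcsin\rho=\pi\theta/2$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\rho$ and, where a line search is involved, on its parameters. We write $\sigma_j$ for the $j$th largest singular value, $|H|=(H^2)^{1/2}$, and $\operatorname{sgn}H=H|H|^{-1}$.

**Definition 2.1 (Relative accuracy).** Let $H$ be symmetric and nonsingular. A symmetric matrix $B$ is *$\rho$-accurate* for $H$ if (1.1) holds. The pair $(H,B)$ is *admissible* if, in addition, $H\in\mathbb R^{n\times n}$ is indefinite and $\|H\|\|H^{-1}\|\le\kappa$.

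Let $\xi=\|H^{-1}\|^{-1}$. A $\rho$-accurate matrix has no eigenvalue of modulus below $(1-\rho)\xi$. We take the truncation level of [16] to satisfy $m\le(1-\rho)\xi$, so that the PT-inverse of $B$ is $|B|^{-1}$. Our examples can be rescaled to meet this condition for any given $m$.

With Hessian approximations $B_k$ and gradients $g_k=\nabla f(x_k)$, the NCN iteration is

$$x_{k+1}=x_k-\eta_k|B_k|^{-1}g_k. \tag{2.1}$$

Given $\alpha\in(0,1/2)$ and $\beta\in(0,1)$, the step $\eta_k$ is the first of $1,\beta,\beta^2,\dots$ for which

$$f(x_{k+1})\le f(x_k)-\alpha\eta_k\,g_k^\top|B_k|^{-1}g_k. \tag{2.2}$$

The choice $B_k=\nabla^2f(x_k)$ gives Algorithm 1 of [16]. We also consider arbitrary replacements for $|B|$.

**Definition 2.2 ($Q$-query rule).** A *$Q$-query rule* is a measurable, possibly randomized procedure that is given $\rho$, $\kappa$ and $B$. It evaluates the gradient $Hx$ of $\frac12x^\top Hx$ at no more than $Q$ adaptively chosen points, and returns a matrix $M\succ0$. Its computation is unrestricted.

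Let $\operatorname{cond}(M,H)$ be the ratio of the largest to the smallest modulus of an eigenvalue of $M^{-1}H$. Let $\Lambda(M,H)$ be the largest eigenvalue and $-\lambda(M,H)$ the negative eigenvalue nearest to zero. The *escape ratio* is

$$\operatorname{esc}(M,H)=\frac{\Lambda(M,H)}{\lambda(M,H)}\le\operatorname{cond}(M,H).$$

It determines the base of escape. The map $x\mapsto x-\eta M^{-1}Hx$ is a descent map for the quadratic only if $\eta\le2/\Lambda$. Its slowest unstable mode then grows by a factor of at most $1+2/\operatorname{esc}(M,H)$ per step.

### 2.1. Limits on the rate of escape

**Theorem 2.3.** *Let $0\le Q<n$, and let $\theta$ and $N_Q$ be as in (1.2).*

*(a) For every $Q$-query rule there is an admissible pair on which, with probability at least $1/2$,*

$$\operatorname{cond}(M,H)\ge cN_Q^{2\theta}.$$

*If $N_Q\ge C$, the same holds with $\operatorname{esc}$ in place of $\operatorname{cond}$.*

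*(b) There is a $Q$-query rule that, on every admissible pair, achieves $\operatorname{cond}(M,H)\le CN_Q^{2\theta}$ with probability at least $3/4$. The choice $M=|B|$ always achieves $CN_0^{2\theta}$.*

In particular, the PT-inverse of $B$ is optimal up to a constant until the number of gradients exceeds about $n/\log\kappa$.

For the analysis of (2.1) we allow nonquadratic objectives.

**Assumption 1.** The function $f\in C^2(\mathbb R^n)$ satisfies $f(0)=0$ and $\nabla f(0)=0$. With $H=\nabla^2f(0)$, the pair $(H,\nabla^2f(x))$ is admissible for every $x$.

**Assumption 2.** Every $B_k$ is $\rho$-accurate for $H$.

**Theorem 2.4.** *Let $\delta\ge4\varepsilon>0$. For a run of (2.1)–(2.2), let $K$ be the first index with $f(x_K)\le-\delta$.*

*(a) Under Assumptions 1 and 2, if $f(x_0)\le-\varepsilon$, then $K\le CN_0^{2\theta}\log(\delta/\varepsilon)$.*

*(b) There is an admissible pair such that, for $f(x)=\frac12x^\top Hx$ and $B_k=B$, some $x_0$ with $f(x_0)=-\varepsilon$ has*

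$$K\ge cN_0^{2\theta}\log(\delta/\varepsilon). \tag{2.3}$$

*On the same problem, every $x_0$ outside one hyperplane satisfies*

$$\limsup_{k\to\infty}\|\nabla f(x_k)\|^{1/k}\le1+CN_0^{-\theta}. \tag{2.4}$$

*(c) There are a $C^\infty$ function satisfying Assumption 1 and a point $x_0$ with $f(x_0)=-\varepsilon$ for which (2.3) holds with exact Hessians $B_k=\nabla^2f(x_k)$.*

By (2.4), a random perturbation of the starting point does not restore a constant base. The function in (c) depends on $\varepsilon$ and $\delta$, and its Hessian has a large Lipschitz constant.

These results are consistent with [16], whose neighborhood gives the stronger condition $\|B-H\|\le\rho\xi$. That condition implies $(1-\rho)^2H^2\preceq B^2\preceq(1+\rho)^2H^2$. Operator monotonicity of the square root then gives $(1-\rho)|H|\preceq|B|\preceq(1+\rho)|H|$, so there is no loss.

### 2.2. An Illustrative Example

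The obstruction can be seen in the plane. For $t>1$ let

$$B=\operatorname{diag}(1,-1),\qquad u_\pm=(1,\pm1)^\top,\qquad H_\pm=B+t\,u_\pm u_\pm^\top.$$

Both eigenvalues of $B^{-1}H_\pm$ equal one, and $H_\pm^{-1}=B-t\,u_\mp u_\mp^\top$. The stiff stable direction of one saddle is therefore close to the flat unstable direction of the other.

No matrix $M\succ0$ serves both saddles. Normalize so that $\det M=1$. Since $\det H_\pm=-1$, the eigenvalues of $M^{-1}H_\pm$ are $\Lambda_\pm$ and $-1/\Lambda_\pm$. Moreover,

$$\Lambda_++\Lambda_-\ge\operatorname{tr}M^{-1}(H_++H_-)=2\operatorname{tr}M^{-1}(B+tI)\ge4\sqrt{t^2-1}.$$

Hence one of the two escape ratios is at least $4(t^2-1)$.

This example has two defects. The relative error of $B$ is $2t/\sqrt{1+t^2}$, which exceeds one. Also, a single gradient tells $H_+$ from $H_-$. We remove the first defect by spreading the rank-one term over $N$ curvature scales, which makes $t$ of order $N^\theta$ compatible with accuracy $\rho$. We remove the second by randomly rotating many copies of the result.

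## 3. Complexity Analysis

We first prove the lower bound for all rules, then construct the matching rule, and finally analyze the line search. For a given $B$, write

$$\hat H=|B|^{-1/2}H|B|^{-1/2},\qquad \hat M=|B|^{-1/2}M|B|^{-1/2}.$$

The matrices $M^{-1}H$ and $\hat M^{-1}\hat H$ have the same eigenvalues.

The first proposition realizes the example of Section 2.2 within the prescribed accuracy.

**Proposition 3.1.** *There is a constant $C_1\ge1$ with the following property. For each integer $N\ge20$ there is an indefinite symmetric $H\in\mathbb R^{2N\times2N}$ with absolute eigenvalues in $[1,400^{N-1}]$, and a symmetric $B$ depending continuously on $\tau\in[0,\rho/10]$, such that:*

*(i) $B$ is $\rho'$-accurate for $H$ for some $\rho'<\rho$;*

*(ii) $\hat H=G+pp^\top$ and $\hat H^{-1}=G^{-1}-qq^\top$ for some vectors $p,q$ and a symmetric $G$ with $\|G\|,\|G^{-1}\|\le C_1$;*

*(iii) $\|p\|^2$ and $\|q\|^2$ lie in $[c\tau N^\theta,C\tau N^\theta]$, and $p^\top\operatorname{sgn}(B)\,q\ge\frac1{27}\|p\|\|q\|$.*

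*Proof.* See Appendix B. ∎

The next lemma replaces the determinant argument used in the plane.

**Lemma 3.2.** *Let $H_1,H_2$ be symmetric, nonsingular and indefinite. Suppose that $H_1\succeq uu^\top-C_1I$ and $-H_2^{-1}\succeq vv^\top-C_1I$ for nonzero vectors $u,v$. Then every $M\succ0$ satisfies*

$$\left(\frac{\Lambda(M,H_1)}{\lambda(M,H_2)}\right)^{1/2}\ge\left(\frac{u^\top v}{\|u\|+\|v\|}\right)^2-C_1.$$

*Proof.* Write $\Lambda=\Lambda(M,H_1)$, $\lambda=\lambda(M,H_2)$ and $\chi=(\Lambda/\lambda)^{1/2}$. By definition, $H_1\preceq\Lambda M$ and $-H_2^{-1}\preceq\lambda^{-1}M^{-1}$. Hence

$$uu^\top\preceq\Lambda M+C_1I,\qquad vv^\top\preceq\lambda^{-1}M^{-1}+C_1I.$$

Let $\Pi$ be the spectral projection of $M$ for the eigenvalues at most $(\Lambda\lambda)^{-1/2}$. Test the first inequality on $\Pi u$ and the second on $(I-\Pi)v$. This shows that $\|\Pi u\|^2$ and $\|(I-\Pi)v\|^2$ are at most $\chi+C_1$. Therefore

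$$|u^\top v|\le\|\Pi u\|\|v\|+\|u\|\|(I-\Pi)v\|\le(\chi+C_1)^{1/2}(\|u\|+\|v\|).\qquad∎$$

*Proof of Theorem 2.3(a).* Since $\operatorname{cond}\ge1$, we may assume that $N_Q$ exceeds a large constant. Put

$$N=\lfloor N_Q/1000\rfloor,\qquad d=216(Q+1).$$

Then $2Nd\le n$ and $400^{N-1}\le\kappa$. We work in dimension $2Nd$. Appending an identity block to both $H$ and $B$ gives dimension $n$ and preserves every inequality below.

*The random instance.* Take the pair $(H_0,B_0)$ of Proposition 3.1 with $\tau=\rho/10$. After an orthogonal change of basis, $B_0$ is diagonal with signs $s_1,\dots,s_{2N}$. Let $O=\operatorname{diag}(O_1,\dots,O_{2N})$, where the $O_j$ are independent Haar orthogonal $d\times d$ matrices. Set

$$B=B_0\otimes I_d,\qquad H_O=O(H_0\otimes I_d)O^\top.$$

Since $O$ commutes with $B$, every pair $(H_O,B)$ is admissible.

*What the rule learns.* Fix the random seed of the rule. Give it a stronger oracle that returns $Ox$ or $O^\top x$ on request. Two such calls simulate one gradient, and each call reveals one relation $Ov=v'$.

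Conditionally on the transcript, $O$ is uniform on the coset of block orthogonal matrices satisfying the revealed relations. This follows by induction on the calls. The answer $Ov$ is unchanged by right multiplication by the stabilizer of $v$. The answer $O^\top v'$ is unchanged by left multiplication by the stabilizer of $v'$. Haar measure on a compact group is invariant on both sides.

Let $V_j\subset\mathbb R^d$ be the span of the $j$th blocks of the revealed vectors $v$, so that $\dim V_j\le2Q$. Let $R_j$ act as the identity on $V_j$ and as multiplication by $s_j$ on $V_j^\perp$. Put $R=\operatorname{diag}(R_1,\dots,R_{2N})$. The transcript determines both $R$ and the output $M$. Since $R$ fixes every revealed $v$, the matrices $O$ and $OR$ have the same conditional law.

*One of the two instances is badly preconditioned.* We have $|\operatorname{tr}R_j-s_jd|\le4Q$. Proposition 3.1(iii) and the Cauchy–Schwarz inequality give

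$$\frac1d\operatorname{tr}\sum_jp_jq_jR_j\ge\Big(\frac1{27}-\frac{4Q}d\Big)\|p\|\|q\|\ge\frac{\|p\|\|q\|}{54}.$$

So some unit vector $e\in\mathbb R^d$ satisfies $(p\otimes e)^\top R(q\otimes e)\ge\|p\|\|q\|/54$.

By Proposition 3.1(ii), Lemma 3.2 applies to $\hat M$ with

$$H_1=\hat H_O,\quad u=O(p\otimes e),\qquad H_2=\hat H_{OR},\quad v=OR(q\otimes e).$$

It also applies with $O$ and $OR$ interchanged, and $u^\top v$ is the same because $R$ is symmetric. Since $\|p\|^2,\|q\|^2\ge cN^\theta$ and $N$ is large,

$$\frac{\Lambda(M,H_O)}{\lambda(M,H_{OR})}\ge cN^{2\theta},\qquad \frac{\Lambda(M,H_{OR})}{\lambda(M,H_O)}\ge cN^{2\theta}.$$

The product of the left sides equals $\operatorname{esc}(M,H_O)\operatorname{esc}(M,H_{OR})$. Hence at least one of these escape ratios is at least $cN^{2\theta}$.

The two ratios have the same conditional law, so $\operatorname{esc}(M,H_O)\ge cN^{2\theta}$ with probability at least $1/2$. Averaging over the seed yields a fixed $O$ on which the rule fails with at least this probability. ∎

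The matching rule uses the fact that $|B|$ can differ greatly from $|H|$ in only a few directions.

**Proposition 3.3.** *Let $(H,B)$ be admissible and $X=|H|^{-1/2}|B||H|^{-1/2}$. For $1\le j\le n$,*

$$\max\{\sigma_j(X),\sigma_j(X^{-1})\}\le C\min\{n/j,\ 1+\log_2\kappa\}^\theta.$$

*Proof.* See Appendix C. ∎

Those directions can be found by random sampling.

**Lemma 3.4.** *Let $A\in\mathbb R^{n\times n}$ be symmetric with $\sigma_j(A)\le a(n/j)^\theta$ for all $j$, and let $0<l\le n/2$. From at most $Cl$ products with $A$ one can compute a random matrix $\tilde A$ with $\mathbb E\|A-\tilde A\|\le Ca(n/l)^\theta$.*

*Proof.* If $l<2$, take $\tilde A=0$. Otherwise put $r=\lfloor l\rfloor$ and fix the least odd integer $s\ge1/\theta$. Let $\Omega$ be a standard Gaussian $n\times2r$ matrix, and let $\Pi$ project onto the range of $A^s\Omega$. By [11, Corollary 10.10], with target rank and oversampling both equal to $r$,

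$$\mathbb E\|A-\Pi A\|\le\bigg[\Big(1+\sqrt{\tfrac r{r-1}}\Big)\sigma_{r+1}^s+\frac{e\sqrt{2r}}r\Big(\sum_{j>r}\sigma_j^{2s}\Big)^{1/2}\bigg]^{1/s}.$$

Since $2s\theta\ge2$, the sum is at most $r\,[a(n/r)^\theta]^{2s}$. Take $\tilde A=\Pi A$, which needs at most $2r(s+1)$ products. ∎

*Proof of Theorem 2.3(b).* Put $D=|H|^{1/2}$, $J=\operatorname{sgn}H$ and $Y=|B|^{1/2}D^{-1}$. Then $Y^\top Y=X$ and $\hat H^{-1}=YJY^\top$. For any matrix $\Gamma$,

$$\sigma_{2j-1}(Y\Gamma Y^\top)\le\|\Gamma\|\,\sigma_j(X),\qquad \sigma_{2j-1}(Y^{-\top}\Gamma Y^{-1})\le\|\Gamma\|\,\sigma_j(X^{-1}). \tag{3.1}$$

With $j=1$ and $\Gamma=J$, Proposition 3.3 gives $\operatorname{cond}(|B|,H)\le CN_0^{2\theta}$. This settles the cases $Q=0$ and $N_Q=1+\log_2\kappa$. It remains to achieve $C(n/Q)^{2\theta}$ for $Q\ge1$.

*Approximating $\hat H$ and its inverse.* By (3.1), $\sigma_j(\hat H)\le C(n/j)^\theta$. A product with $\hat H$ costs one query. Let $G_1$ be the approximation of $\hat H$ given by Lemma 3.4 with a parameter $l$ to be chosen.

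For the inverse, put $A=D^{-1}BD^{-1}$, $T=JA$ and $\mu=1-\rho^2$. Then $\|T-I\|\le\rho$, so Lemma A.2(iii) gives $\|I-\mu T^{-1}\|\le\rho$. Hence $\hat H^{-1}=\sum_{i\ge0}K_i$, where

$$K_i=\mu|B|^{1/2}(I-\mu B^{-1}H)^iB^{-1}|B|^{1/2}=\mu Y(I-\mu T^{-1})^iA^{-1}Y^\top.$$

Each $K_i$ is symmetric, and a product with it costs $i$ queries. By (3.1), $\sigma_j(K_i)\le C\rho^i(n/j)^\theta$.

Apply Lemma 3.4 to $K_i$ with parameter $l/(i+1)^3$, and let $G_2$ be the sum of the approximations. Only finitely many are nonzero. The total number of queries is at most $C_2l$ for a constant $C_2\ge2$, and

$$\mathbb E\big(\|\hat H-G_1\|+\|\hat H^{-1}-G_2\|\big)\le C(n/l)^\theta\sum_{i\ge0}\rho^i(i+1)^{3\theta}\le C(n/l)^\theta.$$

Choose $l=Q/C_2$. By Markov's inequality, with probability at least $3/4$ both errors are at most $t=C(n/Q)^\theta\ge1$.

*Combining the two approximations.* With the geometric mean $\#$ of Appendix A, return the matrix $M$ defined by

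$$\hat M=(I+t^{-2}G_1^\top G_1)\ \#\ (I+t^{-2}G_2^\top G_2)^{-1}.$$

Because $\|\hat H-G_1\|\le t$, the matrix $I+t^{-2}G_1^\top G_1$ lies between $1/3$ and $3$ times $I+t^{-2}\hat H^2$. The same holds for $G_2$ and $\hat H^{-1}$. Monotonicity of the mean gives

$$\tfrac13\varphi(\hat H)\preceq\hat M\preceq3\varphi(\hat H),\qquad \varphi(x)=\Big(\frac{1+t^{-2}x^2}{1+t^{-2}x^{-2}}\Big)^{1/2}.$$

Finally, $x^2/\varphi(x)^2=(x^2+t^{-2})/(1+t^{-2}x^2)$ lies in $[t^{-2},t^2]$. So the singular values of $\hat M^{-1/2}\hat H\hat M^{-1/2}$ lie in $[1/(3t),3t]$, and $\operatorname{cond}(M,H)\le9t^2$. ∎

We turn to the line search. A large escape ratio does not by itself slow down backtracking, since one step might cancel the stiff component and permit long steps afterwards. The next lemma excludes this by placing the stiff eigenvalue between two powers of $\beta$.

**Lemma 3.5.** *Let $\hat H$ be symmetric, with one eigenvalue $\Lambda\in\{\beta^{i+1/2}:i\in\mathbb Z\}$ and all others in $[-C_1,C_1]$, where $C_1\ge1$. Run gradient descent on $\frac12y^\top\hat Hy$ with the backtracking rule (2.2). Split the gradient into its component along the eigenvector of $\Lambda$ and the orthogonal remainder, and let $h_k\in[0,\infty]$ be the ratio of their norms at step $k$. Put*

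$$h_*=\frac{1-\sqrt\beta}{1+\sqrt\beta}\sqrt{\frac\beta8},$$

*and assume $\Lambda\ge4C_1/h_*^2$. If $h_0>0$, then $\eta_k\le8/(h_*^2\Lambda)$ for all large $k$. If $h_0\ge h_*$, this holds for all $k$.*

*Proof.* See Appendix D. ∎

*Proof of Theorem 2.4.* **(a)** By Proposition 3.3, there is $t=CN_0^\theta\ge1$ with $t^{-1}|H|\preceq|B_k|\preceq t|H|$ for all $k$. Then $\nabla^2f\preceq2|H|\preceq2t|B_k|$ everywhere. So every step $\eta\le1/(2t)$ satisfies (2.2), and $\eta_k\ge\beta/(2t)$.

An average of $\rho$-accurate matrices is $\rho$-accurate. Integrating the Hessian along the segment $[0,x_k]$ therefore gives

$$g_k^\top|H|^{-1}g_k\ge(1-\rho)^2x_k^\top|H|x_k\ge(1-\rho)^2|f(x_k)|.$$

Since $f(x_k)<0$, condition (2.2) yields

$$f(x_{k+1})\le\Big(1+\frac{\alpha\beta(1-\rho)^2}{2t^2}\Big)f(x_k),$$

which proves (a).

**(b)** If $N_0$ is at most a constant, take $B=H=\operatorname{diag}(1,\dots,1,-1)$. Unit steps are accepted and the last coordinate doubles at each step. This proves both (b) and (c).

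Otherwise use Proposition 3.1 with $N=\lfloor N_0/1000\rfloor$, padded with an identity block. The largest eigenvalue $\Lambda$ of $\hat H$ is continuous in $\tau$. It is at most $C_1$ at $\tau=0$ and at least $cN^\theta$ at $\tau=\rho/10$. We can therefore choose $\tau$ so that $\Lambda\ge cN^\theta$ and $\Lambda=\beta^{i+1/2}$ for an integer $i$.

By interlacing, the other eigenvalues lie in $[-C_1,C_1]$. Since $\|p\|^2\ge\Lambda-C_1$, part (iii) gives $\|q\|^2\ge cN^\theta$. Part (ii) then shows that $\hat H$ has an eigenvalue $-\lambda$ with $0<\lambda\le CN^{-\theta}$.

In the coordinates $y=|B|^{1/2}x$, iteration (2.1) is the one in Lemma 3.5. Start in the invariant plane of the eigenvalues $\Lambda$ and $-\lambda$, with both gradient components equal to $a$. Choose $a$ so that

$$f(x_0)=\frac{a^2}2\Big(\frac1\Lambda-\frac1\lambda\Big)=-\varepsilon.$$

Then $a^2/(2\lambda)\le2\varepsilon$, because $\Lambda\ge2\lambda$. Since $h_0=1\ge h_*$, every step satisfies $\eta_k\le C/\Lambda$. Consequently,

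$$-f(x_k)\le\frac{a^2}{2\lambda}\prod_{i<k}(1+\eta_i\lambda)^2\le2\varepsilon\,(1+CN^{-2\theta})^{2k}.$$

As $\delta\ge4\varepsilon$, this proves (2.3).

Outside a hyperplane we have $h_0>0$. The component $y_k^-$ in the negative eigenspace of $\hat H$ then eventually grows by a factor of at most $1+C/\Lambda$ per step. Since $f(x_k)\le f(x_0)$, the positive component is $O(1+\|y_k^-\|)$, with a constant independent of $k$. This proves (2.4).

**(c)** We change the Hessian at the iterates of the slow orbit from (b), without changing the values or gradients there. Put $D=|H|^{1/2}$ and $\Delta=D^{-1}(B-H)D^{-1}$, so that $\|\Delta\|\le\rho'<\rho$.

Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to one on $(-\infty,-2]$ and to zero on $[-1,\infty)$. For $\nu>0$ let

$$\psi(y)=\tfrac12\,y^\top\Delta y\;\zeta(\nu\log\|y\|),\qquad\psi(0)=0.$$

This function is smooth, equals $\frac12y^\top\Delta y$ near zero, and vanishes for $\|y\|\ge e^{-1/\nu}$. The first and second derivatives of the cutoff are $O(\nu/\|y\|)$ and $O(\nu/\|y\|^2)$. Hence $\|\nabla^2\psi\|\le\rho'+O(\nu)$ uniformly.

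The points $x_0,\dots,x_K$ are distinct and nonzero. Define

$$f(x)=\tfrac12x^\top Hx+\sum_{k=0}^K\psi\big(D(x-x_k)\big).$$

For small $\nu$ the supports are disjoint and miss the origin. They also contain no trial point of the first $K$ line searches other than their own centers. Assumption 1 then holds and $\nabla^2f(x_k)=B$. All values and gradients used by the algorithm are unchanged, so exact NCN follows the same orbit. ∎

## 4. Conclusion

On a convex quadratic, a Hessian approximation of fixed relative accuracy $\rho$ removes the condition number. At a saddle it does not, and the loss has exponent $2\theta=\frac4\pi\arcsin\rho$.

**(i)** On quadratic saddles, the best positive definite preconditioner obtainable with $Q$ additional gradients has worst-case condition number of order $N_Q^{2\theta}$.

**(ii)** Under Assumptions 1 and 2, NCN with backtracking, started below the saddle, is slowed by a factor of order $N_0^{2\theta}$ in the worst case.

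The first statement concerns a preconditioner that is built and then held fixed. The second concerns NCN. Neither is a lower bound for methods that take explicit negative curvature steps or adapt the preconditioner to their own trajectory. We have not optimized the constants, and the lower bounds take effect only at very large condition numbers.

## Appendix A. Auxiliary matrix inequalities

For positive definite $X$ and $Y$, the geometric mean is

$$X\#Y=X^{1/2}(X^{-1/2}YX^{-1/2})^{1/2}X^{1/2}.$$

It is monotone in each argument and equals $(XY)^{1/2}$ when $X$ and $Y$ commute. For $a,b>0$ and invertible $V$, it satisfies $(aX)\#(bY)=\sqrt{ab}\,(X\#Y)$ and $(VXV^\top)\#(VYV^\top)=V(X\#Y)V^\top$; see [1, Chapter 4].

**Lemma A.1.** *Let $Z$ be symmetric and nonsingular, let $V$ be invertible, and put $\chi=\|V\|\|V^{-1}\|$. Then*

$$\chi^{-1}V|Z|V^\top\preceq|VZV^\top|\preceq\chi\,V|Z|V^\top.$$

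*Proof.* Let $a\le b$ be the extreme singular values of $V$. Then

$$b^{-2}VV^\top\preceq I\preceq a^{-2}VV^\top,\qquad a^2VZ^2V^\top\preceq(VZV^\top)^2\preceq b^2VZ^2V^\top.$$

Take the geometric mean of the two chains term by term. ∎

**Lemma A.2.** *Let $T$ be a real matrix with $\|T-I\|\le\rho$.*

*(i) For every complex $x\ne0$, $|\arg x^*Tx|\le\omega$.*

*(ii) Every leading principal block of $T$ is invertible, and its Schur complement $S$ satisfies $\|S-I\|\le\rho$.*

*(iii) $\|I-(1-\rho^2)T^{-1}\|\le\rho$. In particular, $x^\top T^{-1}x\ge\|x\|^2/2$ for real $x$.*

*Proof.* (i) For a unit vector $x$, the number $x^*Tx$ lies in the disc of radius $\rho$ about $1$.

(ii) A principal block is within $\rho$ of the identity, so it is invertible. Given $y$, choose $x=(x_1,y)$ with $Tx=(0,Sy)$. Then

$$\|x_1\|^2+\|(S-I)y\|^2=\|(T-I)x\|^2\le\rho^2(\|x_1\|^2+\|y\|^2).$$

(iii) With $\mu=1-\rho^2$, expanding the squares gives

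$$\|(T-\mu I)x\|^2-\rho^2\|Tx\|^2=\mu\big(\|(T-I)x\|^2-\rho^2\|x\|^2\big)\le0.$$

This is the norm bound. It implies $\mu\,x^\top T^{-1}x\ge(1-\rho)\|x\|^2$. ∎

## Appendix B. Proof of Proposition 3.1

**Construction.** Put $\gamma=\cos\omega$. On a neighborhood of the closed unit disc, define the analytic functions

$$r(z)=1+\frac1N-z,\qquad u=r^{-\theta/2},\qquad w(z)=\frac\tau{2N}(1+z)\sum_{i=0}^{N-1}z^i,\qquad \ell=\begin{pmatrix}u&0\\-wu&1/u\end{pmatrix}.$$

Let $E$ be the $N\times N$ matrix with ones on the first subdiagonal and zeros elsewhere. The matrices $F=u(E)$ and $W=w(E)$ are real, lower triangular and Toeplitz, and they commute. With $\mathbf 1$ the all-ones vector,

$$W+W^\top=\frac\tau N\mathbf 1\mathbf 1^\top. \tag{B.1}$$

Let $D_0=\operatorname{diag}(20^{N-1},\dots,20,1)$ and $D=\operatorname{diag}(D_0,D_0)$. Set

$$L=\ell(E)=\begin{pmatrix}F&0\\-WF&F^{-1}\end{pmatrix},\qquad J=\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad H=DJD,\qquad B=\gamma DLJL^\top D.$$

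Since $J$ commutes with $D$, we have $|H|=D^2$, and $H$ has the stated spectrum. We also write $J$ for the $2\times2$ version of this matrix.

**Proof of (i).** We must show $\|\gamma LJL^\top-J\|<\rho$. We first prove the corresponding inequality for $\ell$ on the circle $|z|=1$.

Let $\phi=\arg r\in(-\pi/2,\pi/2)$. Multiplying out gives

$$\gamma\ell J\ell^*-J=\begin{pmatrix}0&a\\\bar a&b\end{pmatrix},\qquad a=\gamma e^{-i\theta\phi}-1,\qquad b=-2\gamma\operatorname{Re}(we^{-i\theta\phi}).$$

This matrix has norm below $\rho$ if $\rho|b|<\rho^2-|a|^2$. Since $\rho^2-|a|^2=2\gamma(\cos\theta\phi-\gamma)$, it suffices to show

$$\rho|w|<\cos\theta\phi-\gamma. \tag{B.2}$$

We use concavity of the cosine on $[0,\omega]$, followed by the bounds $1-\gamma\ge\rho^2/2$ and $\operatorname{Re}r\ge1/N$:

$$\cos\theta\phi-\gamma\ge(1-\gamma)\Big(1-\frac{2|\phi|}\pi\Big)\ge\frac{\rho^2}\pi\cos\phi\ge\frac{\rho^2}{\pi N|r|}.$$

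On the other hand, $|w|\le\tau$ and $|(1-z)w|\le2\tau/N$. Hence $|w||r|\le3\tau/N\le0.3\rho/N$. As $0.3<1/\pi$, inequality (B.2) follows. By compactness,

$$\rho':=\max_{|z|=1}\|\gamma\ell J\ell^*-J\|<\rho.$$

To pass to matrices, apply this bound to the vector $\ell^{-*}v$, where $\ell^{-*}=(\ell^{-1})^*$ and $v\in\mathbb C^2$. Expanding the square gives

$$\gamma^2\|\ell Jv\|^2+(1-\rho'^2)\|\ell^{-*}v\|^2\le2\gamma\operatorname{Re}\,v^*\ell^{-1}J\ell Jv.$$

Given $y\in\mathbb R^{2N}$, insert $v(z)=\sum_{i=1}^N(y_i,y_{N+i})^\top z^{i-1}$ and average over the circle.

The entries of $LJy$ and $L^{-\top}y$ are the Fourier coefficients of orders $0,\dots,N-1$ of $\ell Jv$ and $\ell^{-*}v$. Bessel's inequality therefore bounds the averaged left side from below. Since $\ell^{-1}J\ell J$ is analytic, the average of the right side is exactly $2\gamma\,y^\top L^{-1}JLJy$. Thus

$$\gamma^2\|LJy\|^2+(1-\rho'^2)\|L^{-\top}y\|^2\le2\gamma\,y^\top L^{-1}JLJy.$$

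With $y=L^\top x$, this says $\|(\gamma LJL^\top-J)x\|\le\rho'\|x\|$.

**Proof of (ii).** Put $V=DLD^{-1}$. Since $D_0ED_0^{-1}=E/20$, we have $V=\ell(E/20)$.

On $|z|=1/20$ we have $0.95\le|r|\le1.1$ and $|w|\le0.003$, so $\|\ell^{\pm1}\|\le1.003\sqrt{1.1}$. A finite Toeplitz section has norm at most the supremum of its symbol. Hence $\|V\|\|V^{-1}\|\le9/8$.

Now $B=\gamma VHV^\top$ and $V|H|V^\top=DLL^\top D$. By Lemma A.1, the matrix $U=\sqrt\gamma\,|B|^{-1/2}DL$ has squared singular values in $[8/9,9/8]$. Moreover,

$$\|U^\top U-I\|\le\tfrac18,\qquad \operatorname{sgn}B=UJU^\top,\qquad \hat H=\gamma^{-1}U(L^{-1}JL^{-\top})U^\top. \tag{B.3}$$

Using (B.1), we compute $L^{-1}JL^{-\top}=G_0+p_0p_0^\top$, where

$$G_0=\begin{pmatrix}0&F^{-1}F^\top\\FF^{-\top}&0\end{pmatrix},\qquad p_0=\sqrt{\frac\tau N}\begin{pmatrix}0\\F\mathbf 1\end{pmatrix},\qquad q_0=\sqrt{\frac\tau N}\begin{pmatrix}F^\top\mathbf 1\\0\end{pmatrix}.$$

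Since $G_0q_0=p_0$ and $p_0^\top q_0=0$, the inverse of $G_0+p_0p_0^\top$ is $G_0^{-1}-q_0q_0^\top$.

The upper right block of $LJL^\top$ is $FF^{-\top}$. So (i) gives $\|\gamma FF^{-\top}-I\|\le\rho$, and hence $\|G_0^{\pm1}\|\le C$. Part (ii) follows with

$$G=\gamma^{-1}UG_0U^\top,\qquad p=\gamma^{-1/2}Up_0,\qquad q=\gamma^{1/2}U^{-\top}q_0.$$

**Proof of (iii).** Put $s=\theta/2$. The Taylor coefficients of $u$ are

$$u_i=(1+1/N)^{-i-s}\binom{i-1+s}i.$$

They are positive and decreasing. For $i<N$ the first factor lies in $[1/e,1]$. Also,

$$\sum_{i<N}\binom{i-1+s}i=\prod_{i=1}^{N-1}\Big(1+\frac si\Big)\in[N^s,2N^s].$$

The partial sums $a_i=u_0+\dots+u_{i-1}$ therefore satisfy $N^s/e\le a_N\le2N^s$ and $(i/N)a_N\le a_i\le a_N$ for $1\le i\le N$.

The vector $F\mathbf 1$ equals $(a_1,\dots,a_N)^\top$, and $F^\top\mathbf 1$ is its reversal. Consequently,

$$\frac{\tau a_N^2}3\le\|p_0\|^2=\|q_0\|^2\le\tau a_N^2,\qquad p_0^\top Jq_0\ge\frac{\tau a_N^2}{N^3}\sum_{i=1}^Ni(N+1-i)\ge\frac{\|p_0\|^2}6.$$

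This gives the bounds on $\|p\|$ and $\|q\|$. Finally, by (B.3) and $\|p\|\|q\|\le\frac98\|p_0\|^2$,

$$p^\top\operatorname{sgn}(B)\,q=p_0^\top U^\top UJq_0\ge\Big(\frac16-\frac18\Big)\|p_0\|^2\ge\frac{\|p\|\|q\|}{27}.\qquad∎$$

## Appendix C. Proof of Proposition 3.3

Work in an eigenbasis of $H$. Put $D=|H|^{1/2}$, $J=\operatorname{sgn}H$, $A=D^{-1}BD^{-1}$ and $T=JA$. Then $\|T-I\|\le\rho$.

**Reduction to a triangular factor.** Assign to an eigenvalue $\lambda$ of $H$ the scale $\lfloor\log_2(|\lambda|/\xi)\rfloor$. Group the eigenvalues with equal scale and equal sign into blocks, ordered by decreasing scale. There are $b\le2(1+\log_2\kappa)$ blocks. At most two blocks share a scale, so the diagonal blocks of $D$ satisfy

$$\|D_i\|\|D_l^{-1}\|\le2^{(3-(i-l))/4}\qquad(i>l). \tag{C.1}$$

The Schur complements of $A$ and $T$ differ only by the signs of their rows. By Lemma A.2(ii), there is a factorization $A=L\Sigma L^\top$ with $L$ unit block lower triangular and $\Sigma$ block diagonal. Each $\Sigma_i$ is definite, with the sign of its block, and

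$$(1-\rho)I\preceq J\Sigma=|\Sigma|\preceq(1+\rho)I.$$

Each block column of $L\Sigma$ is a block column of a Schur complement, so it has norm at most $1+\rho$. Since

$$L^{-1}=(L\Sigma)^\top A^{-1}, \tag{C.2}$$

the block columns of $L$ and the block rows of $L^{-1}$ have norm at most $C$.

Put $V=DLD^{-1}$. Summing (C.1) over block subdiagonals gives $\|V^{\pm1}\|\le C$. We have $B=V(D\Sigma D)V^\top$, and $|D\Sigma D|=D|\Sigma|D$ because each block is definite. Lemma A.1 now gives

$$c\,LL^\top\preceq X\preceq C\,LL^\top.$$

By (C.2), $\sigma_j(L^{-1})\le C\sigma_j(L)$. It therefore suffices to prove

$$\sigma_j(L)^2\le CN^\theta,\qquad N:=\min\{n/j,\ b\}\ge1. \tag{C.3}$$

**A determinant of the resolvent.** Consider

$$Z=L^{-1}TL^{-\top}=L^{-1}JL\Sigma.$$

By the first expression and Lemma A.2(i), the numerical range of $Z$ lies in the sector $|\arg z|\le\omega$. By the second, $Z$ is block lower triangular with diagonal blocks $|\Sigma_i|$, and all its blocks have norm at most $C$. Its nuclear norm satisfies $\|Z\|_1\le\|L^{-1}\|_F\|L\Sigma\|_F\le Cn$.

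Let the columns of $P\in\mathbb R^{n\times j}$ be the leading $j$ right singular vectors of $L$, and set

$$\varphi(z)=\det\big(P^\top(Z-zI)^{-1}P\big).$$

Since $Z^{-1}=L^\top T^{-1}L$, Lemma A.2(iii) shows that every singular value of $P^\top Z^{-1}P$ is at least $\sigma_j(L)^2/2$. Hence

$$|\varphi(0)|\ge\big(\sigma_j(L)^2/2\big)^j. \tag{C.4}$$

Put $r=(1-\rho)/2$ and $a=r(2N)^{-\theta}$, and define

$$\mathcal D=\{z:\ |\arg(z+a)|<\omega,\ \ 0<|z+a|<r\}.$$

This domain contains $0$. On its closure we have $\operatorname{Re}z\le r$ and $|z|\le1$, while the eigenvalues of $Z$ are real and at least $2r$. So $\varphi$ is analytic there.

**Boundary estimates.** The straight sides of $\mathcal D$ are at distance at least $a\sin\omega=a\rho$ from the numerical range of $Z$. On them, $|\varphi|\le(a\rho)^{-j}$.

On the circular arc we use two bounds. First, the diagonal blocks of $Z-zI$ have inverses of norm at most $1/r$. Block forward substitution gives $\|(Z-zI)^{-1}\|\le e^{Cb}$, and hence $|\varphi|\le e^{Cjb}$. Second,

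$$|\varphi(z)|\le\prod_{i\le j}\sigma_i\big((Z-zI)^{-1}\big)=\frac{\prod_{i\le n-j}\sigma_i(Z-zI)}{|\det(Z-zI)|}\le r^{-n}e^{\|Z-zI\|_1}\le e^{Cn}.$$

Together these give $\log|\varphi|\le CjN$ on the arc.

The map $z\mapsto((z+a)/r)^{1/\theta}$ sends $\mathcal D$ onto the right half of the unit disc and sends $0$ to $1/(2N)$. The harmonic measure of the arc at $0$ is therefore $\frac4\pi\arctan\frac1{2N}\le\frac1N$. Since $\log|\varphi|$ is subharmonic,

$$\log|\varphi(0)|\le j\log\frac1{a\rho}+Cj.$$

Combining this with (C.4) gives $\sigma_j(L)^2\le C/a\le CN^\theta$, which is (C.3). ∎

## Appendix D. Proof of Lemma 3.5

Let $g$ be the current gradient and $\mu=g^\top\hat Hg/\|g\|^2$. On a quadratic, the test (2.2) reads

$$\eta\mu\le2(1-\alpha). \tag{D.1}$$

Write $t=\eta_k\Lambda$ and $\nu=C_1/\Lambda$. By assumption, $\nu\le h_*^2/4\le\beta/8$ and $\Lambda\ge4$. The next gradient is $(I-\eta_k\hat H)g$, so

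$$h_{k+1}\ge\frac{|1-t|}{1+\nu t}\,h_k. \tag{D.2}$$

Suppose first that $h_k^2>\beta/8$. Since $t$ is a half-integer power of $\beta$, either $t\le\sqrt\beta$ or $t\ge1/\sqrt\beta$. Therefore

$$h_{k+1}\ge\frac{|1-t|}{1+t}\,h_k\ge\frac{1-\sqrt\beta}{1+\sqrt\beta}\,h_k\ge h_*.$$

Suppose next that $0<h_k^2\le\beta/8$. Then $\mu\le\Lambda(h_k^2+\nu)\le\Lambda\beta/4$. If $\eta_k=1$, then $t=\Lambda\ge4$. Otherwise the step $\eta_k/\beta$ failed (D.1), so $\eta_k\mu>\beta$ and again $t\ge4$. In both cases (D.2) gives

$$h_{k+1}\ge\frac{t-1}{1+t/8}\,h_k\ge2h_k.$$

Thus the set $\{h\ge h_*\}$ is invariant, and it is reached in finitely many steps from any $h_0>0$. On this set,

$$\mu\ge\Lambda\frac{h_*^2}{1+h_*^2}-C_1\ge\frac{\Lambda h_*^2}4.$$

By (D.1), $\eta_k\le2/\mu\le8/(h_*^2\Lambda)$. ∎

## References

[1] R. Bhatia, *Positive Definite Matrices*, Princeton University Press, 2007.

[2] A. Böttcher and B. Silbermann, *Introduction to Large Truncated Toeplitz Matrices*, Springer, 1999.

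[3] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, COLT, 2020.

[4] Y. Dauphin, R. Pascanu, C. Gulcehre, K. Cho, S. Ganguli, and Y. Bengio, *Identifying and attacking the saddle point problem in high-dimensional non-convex optimization*, NeurIPS, 2014.

[5] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh, *Gradient descent can take exponential time to escape saddle points*, NeurIPS, 2017.

[6] P. E. Gill, W. Murray, D. B. Ponceleón, and M. A. Saunders, *Preconditioners for indefinite systems arising in optimization*, SIAM J. Matrix Anal. Appl., 13 (1992).

[7] P. E. Gill, M. A. Saunders, and J. R. Shinnerl, *On the stability of Cholesky factorization for symmetric quasidefinite systems*, SIAM J. Matrix Anal. Appl., 17 (1996).

[8] I. C. Gohberg and M. G. Krein, *Introduction to the Theory of Linear Nonselfadjoint Operators*, AMS, 1969.

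[9] J. Greenstadt, *On the relative efficiencies of gradient methods*, Math. Comp., 21 (1967).

[10] L. Grubišić, V. Kostrykin, K. A. Makarov, and K. Veselić, *Representation theorems for indefinite quadratic forms revisited*, Mathematika, 59 (2013); arXiv:1003.1908.

[11] N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev., 53 (2011).

[12] S. P. Karimireddy, S. U. Stich, and M. Jaggi, *Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients*, arXiv:1806.00413, 2018.

[13] T. Kato, *Continuity of the map $S\to|S|$ for linear operators*, Proc. Japan Acad., 49 (1973).

[14] A. McIntosh, *On the comparability of $A^{1/2}$ and $A^{\ast 1/2}$*, Proc. Amer. Math. Soc., 32 (1972).

[15] T. O'Leary-Roseberry, N. Alger, and O. Ghattas, *Low rank saddle free Newton*, arXiv:2002.02881, 2020.

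[16] S. Paternain, A. Mokhtari, and A. Ribeiro, *A Newton-based method for nonconvex optimization with fast evasion of saddle points*, SIAM J. Optim., 29 (2019); arXiv:1707.08028.

[17] M. Pilanci and M. J. Wainwright, *Newton sketch: A near linear-time optimization algorithm with linear-quadratic convergence*, SIAM J. Optim., 27 (2017).

[18] C. Simpson and S. Becker, *Regularized saddle-free Newton: A globally convergent and efficient non-convex Newton method*, arXiv:2612.15946, 2026.

[19] E. Vecharynski and A. V. Knyazev, *Absolute value preconditioning for symmetric indefinite linear systems*, SIAM J. Sci. Comput., 35 (2013); arXiv:1104.4530.

[20] K. Veselić and I. Slapničar, *Floating-point perturbations of Hermitian matrices*, Linear Algebra Appl., 195 (1993).

[21] P. Xu, F. Roosta, and M. W. Mahoney, *Newton-type methods for non-convex optimization under inexact Hessian information*, Math. Program., 184 (2020).
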